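# Optimally Testable and Actionable Calibration for Any Number of Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration measure is *actionable* if it bounds the swap regret of every decision maker with bounded utility, and *testable* if its value on a sample is close to its value on the population. For binary outcomes, Bairaktari, Hu, Nguyen and Ullman gave an actionable measure, $\mathsf{SCDL}$, with estimation error $O(T^{-1/2}\log^{3/2}T)$ from $T$ samples, and proved a lower bound of $\Omega(T^{-1/2})$. We determine the optimal rate up to a constant factor for every fixed number $K\ge2$ of outcomes: it is $\Theta(T^{-2/(K+2)})$. For $K=2$ we introduce the Energy-Capped Calibration Decision Loss ($\mathsf{ECDL}$), which is actionable and has error $O(T^{-1/2})$ on every distribution, with sub-Gaussian tails. It keeps the continuity and consistency of $\mathsf{SCDL}$. The improvement comes from letting each decision maker round predictions in a way that depends on her task, and we show that this is necessary. Any measure that relies on a task-independent rounding rule, including $\mathsf{SCDL}$, has error $\Omega(\sqrt{\log T/T})$ for $K=2$ and $\Omega(T^{-1/K})$ for $K\ge3$.

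## 1 Introduction

A frost forecast has many readers. A fruit grower covers her trees when the chance of frost exceeds some threshold. She cares about small differences near that threshold and about nothing else. An insurer adjusts a price smoothly with the forecast. He cares about the whole range, but a small error costs him very little. Both can take the forecast at face value if it is *calibrated*, meaning that the prediction $p$ and the outcome $y$ satisfy $\mathbb E[y\mid p]=p$ [FV97].

Real forecasts are only approximately calibrated, and we see only finitely many of them. We would therefore like one number that can be estimated from data and that bounds what every reader stands to lose. This paper determines how accurately such a number can be estimated. The answer depends on allowing the grower and the insurer to read the forecast at different resolutions.

### 1.1 Actionable and testable calibration measures

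Let there be $K\ge2$ outcomes and put $d=K-1$. We identify the outcomes with $\mathcal Y=\{0,e_1,\dots,e_d\}\subset\mathbb R^d$ and the predictions with the simplex $\mathcal P=\operatorname{conv}\mathcal Y$. For $K=2$ these are $\{0,1\}$ and $[0,1]$.

A *decision task* $Z=(A,U)$ has an arbitrary action set $A$ and a utility $U:A\times\mathcal Y\to[0,1]$. A *response function* $r$ maps predictions to distributions over actions. Its *swap regret* on a distribution $\mathcal D$ of $(p,y)$ is
$$
\mathsf{SR}_Z(r,\mathcal D):=\sup_{\sigma:A\to A}\ \mathbb E_{(p,y)\sim\mathcal D,\ a\sim r(p)}\,[U(\sigma(a),y)-U(a,y)].
$$
Throughout, $S$ is the empirical distribution of $T$ i.i.d. draws from $\mathcal D$.

Rossellini et al. [RSB+25] asked whether a calibration measure can be both testable and actionable. Bairaktari, Hu, Nguyen and Ullman [BHNU26] posed the following version for unrestricted swaps and $K=2$. We state it for every $K$.

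**Question 1.** What is the smallest $\varepsilon(T)$ for which some measure $\mathsf{CAL}_T\ge0$ has both of the following properties?

1. **Actionable.** For each task $Z$ and each $\alpha\ge0$ there is a response function $r_{Z,\alpha}$ such that $\mathsf{SR}_Z(r_{Z,\alpha},\mathcal D)\le\alpha$ for all $\mathcal D$ with $\mathsf{CAL}_T(\mathcal D)\le\alpha$.
2. **Testable.** $\mathbb E[\mathsf{CAL}_T(S)]\le\varepsilon(T)$ for all calibrated $\mathcal D$.

A stronger form of testability asks that $|\mathsf{CAL}_T(S)-\mathsf{CAL}_T(\mathcal D)|$ be small for *every* $\mathcal D$. All our upper bounds have this stronger form.

**Prior work on Question 1.** For $K=2$, the binned expected calibration error (ECE) achieves $O(T^{-1/3})$. The best previous answer we know of is the Soft-Binned Calibration Decision Loss ($\mathsf{SCDL}$) of [BHNU26]. Its error is $O(T^{-1/2}\log T)$ on calibrated distributions and $O(T^{-1/2}\log^{3/2}T)$ in general. The same paper proves that every answer has $\varepsilon(T)=\Omega(T^{-1/2})$ [BHNU26, Theorem 8.1]. It does not treat $K\ge3$, where the usual analysis of binned ECE gives $O(T^{-1/(K+1)})$.

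### 1.2 The challenge of serving every task with one rounding rule

The earlier answers have a common form. The decision maker replaces $p$ by a rounded or noisy prediction $\tilde p\in\mathcal P$ and best responds to $\tilde p$. The law of $\tilde p$ may depend on $p$, $\alpha$ and $T$, but not on the task. We call such answers *oblivious*. The following informal example, made rigorous in Section 8, shows why they lose a logarithmic factor.

**Example 1.** A decision maker must pick a side of $1/2$ and also quote a probability under squared loss. Predictions are rounded to multiples of $T^{-1/2}$. Suppose a calibrated predictor puts mass about $1/k^2$ on the $k$-th grid point to the right of $1/2$.

That bin receives about $T/k^2$ samples. Its empirical frequency therefore fluctuates by about $k/\sqrt T$, which is its distance to the threshold. With constant probability the bin lands on the wrong side and contributes swap regret of order $1/(k\sqrt T)$. These contributions form a harmonic sum.

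This decision maker did not need most of these bins, because away from $1/2$ a resolution of $T^{-1/4}$ is enough for the squared loss. An oblivious rule cannot use this, because it does not know where the threshold is.

### 1.3 Our results: the optimal rate for every number of outcomes

Our first result closes the gap for binary outcomes. Here $\mathsf{DistCal}$ is the lower distance to calibration of [BGHN23], recalled in Section 2.

**Theorem 1.1 (Two outcomes).** The measure $\mathsf{ECDL}$ of Definition 1.1 does not depend on $T$ and has the following properties.

1. It is **testable** on every $\mathcal D$. With probability at least $1-\delta$,
$$|\mathsf{ECDL}(S)-\mathsf{ECDL}(\mathcal D)|=O\big(\sqrt{\log(2/\delta)/T}\big).$$
In particular, the expected error is $O(T^{-1/2})$.
2. The multiple $38\,\mathsf{ECDL}$ is **actionable**.
3. It is **consistent**: $\mathsf{DistCal}^2/81\le\mathsf{ECDL}\le\sqrt{\mathsf{DistCal}}$. In particular, it vanishes exactly on calibrated distributions.
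4. It is $\frac12$-Hölder **continuous** in the predictions.

Our second result covers all larger $K$. Constants may depend on $K$.

**Theorem 1.2 (More outcomes).** For each $K\ge3$ there is a measure $\mathsf{ScanCE}$, independent of $T$, that vanishes exactly on calibrated distributions. A constant multiple of it is actionable with deterministic response functions. For every $\mathcal D$, with probability at least $1-\delta$,
$$|\mathsf{ScanCE}(S)-\mathsf{ScanCE}(\mathcal D)|=O\big((\log(2/\delta)/T)^{2/(K+2)}\big).$$

These rates are optimal, and oblivious answers cannot reach them.

**Theorem 1.3 (Lower bounds).** As $T\to\infty$, every answer to Question 1 has $\varepsilon(T)=\Omega(T^{-2/(K+2)})$. Every oblivious answer has $\varepsilon(T)=\Omega(\sqrt{\log T/T})$ if $K=2$, and $\varepsilon(T)=\Omega(T^{-1/K})$ if $K\ge3$.

The case $K=2$ of the first claim is due to [BHNU26]. Since $4\,\mathsf{SCDL}$ is an oblivious answer, no sharper analysis of $\mathsf{SCDL}$ can give the rate $T^{-1/2}$.

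**Table 1.** Expected estimation error of actionable measures.

| Measure | $K=2$ | $K\ge3$ |
|---|---|---|
| Binned ECE | $O(T^{-1/3})$ | $O(T^{-1/(K+1)})$ |
| $\mathsf{SCDL}$, calibrated $\mathcal D$ | $O(T^{-1/2}\log T)$ | not defined |
| $\mathsf{SCDL}$, all $\mathcal D$ | $O(T^{-1/2}\log^{3/2}T)$ | not defined |
| Any oblivious answer (this paper) | $\Omega(T^{-1/2}\log^{1/2}T)$ | $\Omega(T^{-1/K})$ |
| $\mathsf{ECDL}$ and $\mathsf{ScanCE}$, all $\mathcal D$ (this paper) | $\Theta(T^{-1/2})$ | $\Theta(T^{-2/(K+2)})$ |

$\mathsf{ECDL}$ can be approximated in polynomial time (Remark 1). For $\mathsf{ScanCE}$ we claim neither continuity nor an efficient algorithm.

### 1.4 Technical overview

**Definition of ECDL.** The Calibration Decision Loss ($\mathsf{CDL}$) of Hu and Wu [HW24] is the worst swap regret of exact best responses. Up to a factor of two, it is the supremum of $\mathbb E[(y-\mu)w(p)]$ over thresholds $\mu$ and weights $w(p)\in[-1,1]$ that are nonnegative to the left of $\mu$ and nonpositive to the right. It is not testable, because $w$ can oscillate fast enough to fit the sample. We cap the credit that an oscillating weight can earn.

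**Definition 1.1 (Energy-Capped CDL).** A *test* is a pair $(\mu,w)$, where $\mu\in[0,1]$ and $w:[0,1]\to[-1,1]$ is Lipschitz, with $w\ge0$ on $[0,\mu]$ and $w\le0$ on $[\mu,1]$. Its *gain* and *roughness* are
$$
\Gamma_{\mathcal D}(\mu,w):=\mathbb E_{\mathcal D}[(y-\mu)w(p)],\qquad R(w):=\max\Big\{\|w'\|_\infty,\ \int_0^1w'(p)^2\,dp\Big\}.
$$
With the convention $1/0=\infty$, define
$$
\mathsf{ECDL}(\mathcal D):=\sup_{(\mu,w)}\ \min\{\Gamma_{\mathcal D}(\mu,w),\ 1/R(w)\}.
$$
An *$\alpha$-test* is a test with $R(w)\le1/\alpha$.

**Actionability of ECDL.** Each task gets a grid that is fine only where its value function is strongly curved. The total curvature is bounded, so we can make the cell lengths satisfy $\sum_k1/\ell_k\le1/\alpha$. This sum bounds the energy $\int w'^2$ of the weights built from the hat functions of the grid. The swap regret therefore decomposes into gains of $\alpha$-tests.

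**Testability of ECDL.** Let $\alpha=\mathsf{ECDL}(S)$, take a nearly optimal test, and consider the predictions at distance about $2^j\alpha$ from its threshold. Shifting the threshold shows that the test puts weight $O(2^{-j})$ on them.

A uniform grid has $2^j$ bins in this region. Each distance scale then contributes the same noise, as in Example 1. The energy bound allows only about $2^{j/2}$ oscillations, so the noise decays geometrically in $j$. The decay also pays for a concentration bound that holds for all intervals at once, and so we need no union bound over thresholds.

**More outcomes.** We cover the simplex by ellipsoids adapted to the task. A bin of mass $\pi$ and bias $b$ costs about $\lambda\pi|b|^2$, where $\lambda=O(1/\alpha)$ is its sensitivity. Let $n=\alpha^{-(d-1)/2}$. We show that the bins with $\lambda\ge1/(\alpha t)$ can be described jointly with $O(nt^{2/3})$ bits. Describing them one at a time would cost an extra factor of $\log(1/\alpha)$.

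Our measure is based on a chi-squared statistic divided by description length, which is $O(1/T)$ on calibrated samples. The regret is then $O(\alpha+n/(\alpha T))$, and the two terms balance at $\alpha=T^{-2/(K+2)}$.

### 1.5 Related work

We build most directly on [BHNU26], from which we take the question, the use of randomized rounding, and the idea of letting the value of the measure control its own estimation error. Balancing a resolution against the error it reveals goes back to [BGHN23, BN24]. The decomposition of binary tasks into threshold tasks is used in [LHSW22, KLST23, HW24]. Sobolev-type weights appear in kernel calibration errors [KSJ18, BGHN23], and our grid follows the adaptive splitting of Birman and Solomjak [BS67].

Other work obtains testability by restricting the swaps [RSB+25, GSTT25], or obtains decision guarantees by adding noise to smoothly calibrated predictions [HWY25, GSTT26]. In the online setting, where the learner chooses the predictions, swap regret for all downstream tasks is studied in [RS24, HW24, RDK+26]. The last of these counts best-response partitions, with bounds that grow with the number of actions. Multi-scale binning is used for online swap regret in [HSW26].

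The geometry in Section 7 adapts the method of Macbeath regions to convex functions. Counting such regions through the volumes of their polars is due to Arya, Arya, da Fonseca and Mount [AAFM19], and hierarchies of Macbeath ellipsoids appear in [AFM17]. We prove the versions that we need.

### 1.6 Paper organization

Sections 2 and 3 contain notation and basic facts. Sections 4, 5 and 6 prove Theorem 1.1. Section 7 proves Theorem 1.2, and Section 8 proves Theorem 1.3.

## 2 Preliminaries

We write $x_+=\max\{x,0\}$, $\mathbb I[\cdot]$ for indicators, $|\cdot|$ for the Euclidean norm, and $\mathbb B$ for its closed unit ball.

For an action $a$, let $u_a:\mathbb R^d\to\mathbb R$ be the affine function that agrees with $U(a,\cdot)$ on $\mathcal Y$. Its gradient $g_a$ lies in $[-1,1]^d$. The *value function* $\Phi:=\sup_au_a$ is convex and $\sqrt d$-Lipschitz on $\mathbb R^d$. As in [BHNU26], we assume that each $p\in\mathcal P$ has a *best response* $r_Z^*(p)$ attaining this supremum.

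Suppose a response $r$ plays $a_j$ with probability $h_j(p)$, where $j$ ranges over a finite set. Put $\pi_j=\mathbb E\,h_j(p)$ and $q_j=\mathbb E[h_j(p)y]/\pi_j$, omitting indices with $\pi_j=0$. Choosing the best replacement separately for each $j$ gives
$$
\mathsf{SR}_Z(r,\mathcal D)\le\sum_j\pi_j\big(\Phi(q_j)-u_{a_j}(q_j)\big).\tag{1}
$$

Actionability is trivial for $\alpha\ge1$. For $\alpha=0$ it holds with $r_Z^*$, provided the measure vanishes only on calibrated distributions. We therefore only consider $0<\alpha\le1$.

**Definition 2.1 ([BGHN23]).** For $K=2$, $\mathsf{DistCal}(\mathcal D)$ is the infimum of $\mathbb E|p-p'|$ over triples $(p,p',y)$ such that $(p,y)\sim\mathcal D$ and $(p',y)$ is calibrated. It is zero exactly when $\mathcal D$ is calibrated.

Besides the inequalities of Hoeffding and Bernstein, we use three standard facts.

**Fact 2.1 (Bounded differences).** Let $X$ be a function of $T$ independent points that changes by at most $2/T$ when one point changes. Then $\Pr[|X-\mathbb EX|\ge t]\le2e^{-Tt^2/2}$ and $\operatorname{Var}X\le1/T$. A mean is within one standard deviation of every median, so $\Pr[X\le b]\ge1/2$ implies $\mathbb EX\le b+T^{-1/2}$.

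**Fact 2.2 (John's theorem).** Every convex body $G\subset\mathbb R^d$ satisfies $g+E\subseteq G\subseteq g+dE$ for some point $g$ and some ellipsoid $E$ centered at the origin. If $G=-G$, we can take $g=0$.

**Fact 2.3 (Negative association [JP83]).** Let $N_1,\dots,N_m$ count the points of an i.i.d. sample in disjoint sets. If the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_if_i(N_i)\le\prod_i\mathbb Ef_i(N_i)$.

## 3 Basic Properties of ECDL

In Sections 3–6 we have $K=2$. The zero weight has gain $0$ and every gain is at most $1$, so $\mathsf{ECDL}\in[0,1]$.

**Lemma 3.1.** Let $\alpha>0$.

1. Every $\alpha$-test satisfies $\mathsf{ECDL}(\mathcal D)\ge\min\{\Gamma_{\mathcal D}(\mu,w),\alpha\}$.
2. If $\mathsf{ECDL}(\mathcal D)\le\alpha$, then every $\alpha$-test has gain at most $\alpha$.
3. If $\mathsf{ECDL}(\mathcal D)=\alpha$, then the supremum of the gains of $\alpha$-tests is $\alpha$.
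4. If $\mathcal D$ is calibrated, then $\mathsf{ECDL}(\mathcal D)=0$.

*Proof.* Item 1 follows from the definition. For the next two items, note that $R(\theta w)\le\theta R(w)$ for $\theta\in[0,1]$.

Suppose an $\alpha$-test has gain above $\alpha$. Scaling it by $\theta$ slightly below $1$ makes both its gain and $1/R$ exceed $\alpha$. This proves item 2.

If $0<\beta<\alpha=\mathsf{ECDL}(\mathcal D)$, some $\beta$-test has gain above $\beta$. Scaling it by $\beta/\alpha$ gives an $\alpha$-test with gain above $\beta^2/\alpha$. Letting $\beta\to\alpha$ proves item 3.

If $\mathcal D$ is calibrated, every gain equals $\mathbb E[(p-\mu)w(p)]\le0$. This proves item 4. ∎

**Remark 1 (Computation).** For fixed $\mu$ and $\alpha$, the best $\alpha$-test on a sample can be taken to be piecewise linear, with breakpoints at $\mu$ and at the sample points. It is found by a convex program in $T$ variables. Extending a test by constants and translating it by $\eta$ changes its gain by at most $\eta(1+1/\alpha)$. A grid search over $\mu$ and $\alpha$ therefore approximates $\mathsf{ECDL}(S)$ within $\zeta$ in time $\operatorname{poly}(T,1/\zeta)$.

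## 4 Actionability of ECDL

**Theorem 4.1 (ECDL is actionable).** For every task $Z$ and every $\alpha\in(0,1]$ there is a response function $r$ such that $\mathsf{ECDL}(\mathcal D)\le\alpha$ implies $\mathsf{SR}_Z(r,\mathcal D)\le38\alpha$.

Let $s(p)\in[-1,1]$ be the slope of $u_{r_Z^*(p)}$. It is a subgradient of $\Phi$ at $p$. Hence $s$ is nondecreasing and $\Phi(q)-\Phi(x)=\int_x^qs$. The response uses the following grid.

**Lemma 4.2.** There is a grid $0=x_0<\dots<x_N=1$ for which $\ell_k:=x_k-x_{k-1}$ and $\nu_k:=s(x_k)-s(x_{k-1})$ satisfy
$$\nu_k\ell_k\le16\alpha\ \text{ for all }k,\qquad\sum_k1/\ell_k\le1/\alpha.$$

*Proof.* For $I=[a,b]$ write $\nu(I)=s(b)-s(a)$. Start from $[0,1]$ and bisect every interval with $\nu(I)|I|>16\alpha$. Since $\nu\le2$, the process stops, and the first inequality holds. If nothing is split, the second holds because $\alpha\le1$.

Otherwise, call a split interval *terminal* if neither half is split. Terminal intervals have disjoint interiors, so
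$$\sum_{I\text{ terminal}}\frac1{|I|}\le\sum_{I\text{ terminal}}\frac{\nu(I)}{16\alpha}\le\frac1{8\alpha}.$$
Every split interval contains a terminal one. The reciprocal lengths of the dyadic intervals containing a given $I$ sum to at most $2/|I|$. Hence $\sum_{I\text{ split}}1/|I|\le1/(4\alpha)$. Finally, each cell is half of a split interval $I$, and the two halves of $I$ contribute at most $4/|I|$. ∎

*Proof of Theorem 4.1.* Let $h_j$ be the function that is linear on each cell, equals $1$ at $x_j$, and vanishes at the other grid points. The response plays $a_j:=r_Z^*(x_j)$ with probability $h_j(p)$.

Consider a function that is linear on each cell and changes by at most $1$ across each cell. By Lemma 4.2, its roughness is at most $1/\alpha$. All weights below are of this kind.

For $v\in(s(0),s(1)]$, let $\mu_v:=\sup\{t\in[0,1]:s(t)<v\}$. Write $s(t)-s(x_j)$ as the integral of $\mathbb I[s(t)\ge v]-\mathbb I[s(x_j)\ge v]$ over $v$, and then integrate over $t$ from $x_j$ to $q$. This gives
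$$
\Phi(q)-u_{a_j}(q)=\int_{s(0)}^{s(1)}\Big((q-\mu_v)_+\mathbb I[s(x_j)<v]+(\mu_v-q)_+\mathbb I[s(x_j)\ge v]\Big)dv .
$$
By (1), the swap regret is at most $\int_{s(0)}^{s(1)}\Lambda(v)\,dv$, where for $v\in(s(x_{k-1}),s(x_k)]$ we set
$$
\Lambda(v):=\sum_{j\le k-1}\big(\mathbb E[h_j(p)(y-\mu_v)]\big)_++\sum_{j\ge k}\big(\mathbb E[h_j(p)(\mu_v-y)]\big)_+ .
$$
Fix such a $v$, and note that $\mu_v\in[x_{k-1},x_k]$. We bound three groups of terms by Lemma 3.1(2).

- For suitable $c_j\in\{0,1\}$, the terms with $j\notin\{k-1,k\}$ sum to $\Gamma_{\mathcal D}(\mu_v,w)$, where $w=\sum_{j\le k-2}c_jh_j-\sum_{j\ge k+1}c_jh_j$. This weight vanishes on $[x_{k-1},x_k]$, so $(\mu_v,w)$ is an $\alpha$-test. These terms total at most $\alpha$.
- The pair $(x_k,h_{k-1})$ is an $\alpha$-test, so the term $j=k-1$ is at most $\alpha+\ell_k\pi_{k-1}$.
- The pair $(x_{k-1},-h_k)$ is an $\alpha$-test, so the term $j=k$ is at most $\alpha+\ell_k\pi_k$.

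Since $\sum_k\nu_k\le2$ and $\sum_j\pi_j=1$, we conclude that
$$
\mathsf{SR}_Z(r,\mathcal D)\le\sum_k\nu_k\big(3\alpha+\ell_k(\pi_{k-1}+\pi_k)\big)\le6\alpha+32\alpha.\qquad∎
$$

## 5 Continuity and Consistency of ECDL

**Theorem 5.1 (Continuity).** Let $(p_1,p_2,y)$ be jointly distributed, let $\mathcal D_i$ be the law of $(p_i,y)$, and let $\eta=\mathbb E|p_1-p_2|$. Then
$$|\mathsf{ECDL}(\mathcal D_1)-\mathsf{ECDL}(\mathcal D_2)|\le\sqrt\eta,\qquad|\mathsf{ECDL}(\mathcal D_1)^2-\mathsf{ECDL}(\mathcal D_2)^2|\le2\eta.$$

*Proof.* Write $\alpha_i=\mathsf{ECDL}(\mathcal D_i)$ and assume $\alpha_1>\alpha_2$. The gains of an $\alpha_1$-test on the two distributions differ by at most $\eta/\alpha_1$. Items 1 and 3 of Lemma 3.1 give $\alpha_2\ge\alpha_1-\eta/\alpha_1$. Thus $\alpha_1(\alpha_1-\alpha_2)\le\eta$, which implies both claims. ∎

**Theorem 5.2 (Consistency).** For every $\mathcal D$,
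$$\mathsf{DistCal}(\mathcal D)^2/81\le\mathsf{ECDL}(\mathcal D)\le\sqrt{\mathsf{DistCal}(\mathcal D)}.$$

*Proof.* The upper bound follows from Theorem 5.1 and Lemma 3.1(4).

For the lower bound, take any $\alpha\in(0,1]$ with $\alpha\ge\mathsf{ECDL}(\mathcal D)$. Apply Theorem 4.1 to the task with $A=[0,1]$ and $U(a,y)=1-(a-y)^2$. Here $s(p)=2p-1$, so $2\ell_k^2\le16\alpha$. The action $a$ therefore satisfies $|a-p|\le\sqrt{8\alpha}$.

The prediction $p':=\mathbb E[y\mid a]$ is calibrated. Swapping $a$ to $p'$ gains $\mathbb E(a-p')^2$, which is therefore at most $38\alpha$. Hence $\mathbb E|p-p'|\le(\sqrt8+\sqrt{38})\sqrt\alpha\le9\sqrt\alpha$. ∎

## 6 Testability of ECDL

**Theorem 6.1 (ECDL is testable).** There is an absolute constant $C$ such that for all $\mathcal D$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\mathsf{ECDL}(S)-\mathsf{ECDL}(\mathcal D)|\le\frac{C+\sqrt{2\ln(2/\delta)}}{\sqrt T}.$$

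The proof uses two lemmas. The first says that a test with nonnegative gain puts little weight far from its threshold.

**Lemma 6.2.** Suppose $\mathsf{ECDL}(\mathcal D)\le\alpha$, and let $(\mu,w)$ be an $\alpha$-test with $\Gamma_{\mathcal D}(\mu,w)\ge0$. For every $\rho\ge\alpha$,
$$\mathbb E_{\mathcal D}\big[|w(p)|\,\mathbb I[|p-\mu|\ge2\rho]\big]\le9\alpha/\rho .$$

*Proof.* Let $\psi_\pm(p):=\min\{1,(\pm(p-\mu)/\rho-1)_+\}$ and $\psi_0:=1-\psi_--\psi_+$. Each of these three functions $\psi$ takes values in $[0,1]$ and satisfies $\|\psi'\|_\infty\le1/\alpha$ and $\|\psi'\|_2\le\sqrt{2/\alpha}$. The product rule gives $R(w\psi/3)\le1/\alpha$. So
$$(\mu,\ w\psi_0/3),\qquad(\mu-\rho,\ w\psi_-/3),\qquad(\mu+\rho,\ w\psi_+/3)$$
are $\alpha$-tests. If a threshold falls outside $[0,1]$, its weight is zero and we omit it.

By Lemma 3.1(2), each of the three gains is at most $\alpha$. Adding them and multiplying by $3$ gives
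$$\Gamma_{\mathcal D}(\mu,w)+\rho\,\mathbb E\big[|w|(\psi_-+\psi_+)\big]\le9\alpha.$$
The first term is nonnegative, and $\psi_-+\psi_+=1$ wherever $|p-\mu|\ge2\rho$. ∎

The second lemma is a weighted empirical process bound of a classical kind [SW86]. The exponent $2/5$ has to be below $1/2$ for this lemma and above $1/3$ for its application.

**Lemma 6.3.** With probability at least $1/2$, all sets $F=I\times\{b\}$, with $I$ an interval and $b\in\{0,1\}$, satisfy
$$|S(F)-\mathcal D(F)|=O\big(T^{-1/2}S(F)^{2/5}+T^{-5/6}\big).$$

*Proof.* Generate $p+2y$ by applying its quantile function to a uniform variable. Each $F$ then corresponds to an interval $J\subseteq[0,1]$. So it suffices to compare the empirical measure $P$ of $T$ uniform points with length.

Let $k_0=\lfloor\log_2T\rfloor$, and let $J$ be a dyadic interval of length $2^{-k}$ with $k\le k_0$. By Bernstein's inequality, except with probability $4^{-k-1}$,
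$$\big|P(J)-|J|\big|=O\Big(\sqrt{2^{-k}(k+1)/T}+(k+1)/T\Big)=O\big(T^{-1/2}2^{-2k/5}\big).$$
With probability at least $1/2$, this holds for all these intervals.

An arbitrary interval $J$ is a disjoint union of at most two dyadic intervals of each level $k\le k_0$ with $2^{-k}\le|J|$, together with at most two remainders. Each remainder lies in a dyadic interval of level $k_0$, so both its length and its empirical mass are $O(T^{-9/10})$. Summing gives
$$\big|P(J)-|J|\big|=O\big(T^{-1/2}|J|^{2/5}+T^{-9/10}\big).$$
If $|J|\le2P(J)$, the claim follows. Otherwise the left side lies between $|J|/2$ and $|J|$. This forces $|J|=O(T^{-5/6})$, and the claim follows again. ∎

*Proof of Theorem 6.1.* Let $X=\mathsf{ECDL}(S)$. Changing one sample point changes every gain by at most $2/T$, so Fact 2.1 applies to $X$. It remains to show that $|\mathbb EX-\mathsf{ECDL}(\mathcal D)|=O(T^{-1/2})$.

Every fixed test has $\mathbb E|\Gamma_S-\Gamma_{\mathcal D}|\le T^{-1/2}$. Hence $\mathbb EX\ge\mathsf{ECDL}(\mathcal D)-T^{-1/2}$.

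For the other direction, by Fact 2.1 it suffices to prove $X\le\mathsf{ECDL}(\mathcal D)+O(T^{-1/2})$ on the event of Lemma 6.3. Fix a sample in this event and put $\alpha=\mathsf{ECDL}(S)$. We may assume $\alpha\ge T^{-1/2}$. Let $(\mu,w)$ be any $\alpha$-test with $\Gamma_S(\mu,w)\ge0$.

Partition each side of $\mu$ into intervals. The interval of index $0$ has $|p-\mu|<2\alpha$. For $1\le j\le\log_2(1/\alpha)$, the interval of index $j$ has $2^j\alpha\le|p-\mu|<2^{j+1}\alpha$. Let $J$ have index $j$. The weight $w$ does not change sign on $J$, and
$$m:=\mathbb E_S\big[|w(p)|\,\mathbb I[p\in J]\big]\le18\cdot2^{-j}.$$
This is trivial for $j=0$. For $j\ge1$ it is Lemma 6.2, applied to $S$ with $\rho=2^{j-1}\alpha$.

Let $\mathcal I_t$ be the set of connected components of $\{p\in J:|w(p)|>t\}$. Any two components are separated by a point where $|w|=t$. The number of such points integrates over $t$ to the total variation of $w$ on $J$. By Cauchy–Schwarz,
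$$V:=\int_0^1|\mathcal I_t|\,dt\le1+\int_J|w'|\le1+\sqrt{|J|/\alpha}\le3\cdot2^{j/2}.$$
On $J$ we have $|w(p)|=\int_0^1\sum_{I\in\mathcal I_t}\mathbb I[p\in I]\,dt$. Apply Lemma 6.3 to each $I$, and then Hölder's inequality:
$$
\begin{aligned}
\big|(\mathbb E_S-\mathbb E_{\mathcal D})\big[(y-\mu)w(p)\mathbb I[p\in J]\big]\big|
&=O\Big(\int_0^1\sum_{I\in\mathcal I_t}\big(T^{-1/2}\Pr\nolimits_S[p\in I]^{2/5}+T^{-5/6}\big)dt\Big)\\
&=O\big(T^{-1/2}V^{3/5}m^{2/5}+T^{-5/6}V\big)\\
&=O\big(T^{-1/2}2^{-j/10}+T^{-5/6}2^{j/2}\big).
\end{aligned}
$$
Summing over $J$ and using $\alpha\ge T^{-1/2}$, we obtain
$$|\Gamma_S(\mu,w)-\Gamma_{\mathcal D}(\mu,w)|=O\big(T^{-1/2}+T^{-5/6}\alpha^{-1/2}\big)=O(T^{-1/2}).$$
By Lemma 3.1(3), we can choose the test so that $\Gamma_S(\mu,w)$ is arbitrarily close to $\alpha$. Lemma 3.1(1) then gives $\mathsf{ECDL}(\mathcal D)\ge\alpha-O(T^{-1/2})$. ∎

## 7 More Than Two Outcomes

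In this section $d=K-1\ge2$, and all hidden constants depend only on $d$.

### 7.1 Definition of ScanCE

We first fix a way to describe families of bins. Let $M$ be a large integer depending only on $d$, chosen in Lemma 7.6. The *alphabet* $\mathcal A$ is the finite set of invertible affine maps of $\mathbb R^d$ with all coefficients in $\frac1M\mathbb Z\cap[-M,M]$. A word $\mathbf w=\phi_1\cdots\phi_k$ names the ellipsoid $E_{\mathbf w}:=\phi_1\circ\dots\circ\phi_k(\mathbb B)$. Fix a total order on words.

**Definition 7.1 (Scan calibration error).** A *scheme* $\tau$ consists of a finite, nonempty, prefix-closed set of words $W$ and two subsets $W_0,W_1\subseteq W$. Its size is $|\tau|:=|W|$. Its *bins* are the disjoint sets
$$E_{\mathbf w}\setminus\bigcup\big\{E_{\mathbf v}:\ \mathbf v\in W_0,\ \text{ or }\ \mathbf v\in W_1\text{ and }\mathbf v<\mathbf w\big\},\qquad\mathbf w\in W_1.$$
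For a bin $Q$, let
$$z_Q(\mathcal D):=\mathbb E\big[(y-p)\mathbb I[p\in Q]\big]\big/\sqrt{\Pr[p\in Q]},$$
with $0/0=0$. Define
$$\chi(\mathcal D):=\sup_\tau\Big(\frac1{|\tau|}\sum_{Q\text{ bin of }\tau}|z_Q(\mathcal D)|^2\Big)^{1/2},\qquad\mathsf{ScanCE}(\mathcal D):=\chi(\mathcal D)^{4/(K+2)}.$$

A scheme is determined by listing its words in depth-first order and recording, for each word, its set of children and two membership bits. So there are at most $2^{(|\mathcal A|+2)m}$ schemes of size $m$.

### 7.2 Actionability of ScanCE

**Theorem 7.1 (ScanCE is actionable).** For every task $Z$ and every $\alpha\in\{1,\frac12,\frac14,\dots\}$ there is a deterministic response $r$ such that, for all $\mathcal D$,
$$\mathsf{SR}_Z(r,\mathcal D)\le\alpha/2+O\big(\alpha^{-(d+1)/2}\chi(\mathcal D)^2\big).$$
Moreover, $\chi(\mathcal D)=0$ if and only if $\mathcal D$ is calibrated.

If $\mathsf{ScanCE}(\mathcal D)\le\alpha$, then $\chi(\mathcal D)^2\le\alpha^{(d+3)/2}$ and the bound is $O(\alpha)$. Rounding a general $\alpha$ up to a power of two shows that a constant multiple of $\mathsf{ScanCE}$ is actionable.

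Fix $Z$ and $\alpha$. A *scale* is a number $\beta\in\{\alpha,2\alpha,4\alpha,\dots,1\}$. Let $\Psi(x):=\Phi(x)+|x|^2/2$, let $\Psi^*$ be its convex conjugate, and let $\gamma_x$ be a subgradient of $\Psi$ at $x\in\mathbb R^d$. For $\beta>0$ define
$$c_x(g):=\sup_z\{\langle g,z\rangle-\Psi(x+z)+\Psi(x)\}=\Psi(x)+\Psi^*(g)-\langle g,x\rangle,$$
$$G_\beta(x):=\{g:c_x(g)\le\beta\}.$$
The function $c_x$ is convex and nonnegative, and $c_x(\gamma_x)=0$. We record four properties:
$$c_{x'}(g)-c_{x'}(g')=c_x(g)-c_x(g')-\langle g-g',x'-x\rangle,\tag{2}$$
$$c_x(g_a+x)\le\Phi(x)-u_a(x)\quad\text{for every action }a,\tag{3}$$
$$G_\beta(x)\supseteq\gamma_x+\sqrt\beta\,\mathbb B,\tag{4}$$
$$G_\beta(x)\subseteq(\sqrt d+3)\,\mathbb B\quad\text{for }x\in\mathcal P,\ \beta\le1.\tag{5}$$
Identity (2) follows from the second formula for $c_x$. Inequality (3) follows from $\Phi(x+z)\ge u_a(x)+\langle g_a,z\rangle$. Strong convexity of $\Psi$ gives $c_x(g)\le|g-\gamma_x|^2/2$, and hence (4). Taking $z=g/|g|$ shows that $G_\beta(x)$ is always bounded, and gives (5).

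By (3), the convex body $G_\beta(x)$ contains the shifted gradients of all actions that are $\beta$-optimal at $x$. We use its diameter and a polar body:
$$\omega_\beta(x):=\operatorname{diam}G_\beta(x),\qquad B_\beta(x):=\{z:\langle g-g',z\rangle\le\beta\ \text{ for all }g,g'\in G_\beta(x)\}.$$
The *sensitivity* of $x\in\mathcal P$ is $\lambda(x):=\max_\beta\omega_\beta(x)^2/\beta$, where $\beta$ ranges over the scales. By (4) and (5), $1\le\lambda(x)=O(1/\alpha)$. The first lemma shows that sensitivity controls the regret of a single bin.

**Lemma 7.2.** Let $x,q\in\mathcal P$, $a=r_Z^*(x)$ and $\bar p\in x+\frac14B_\alpha(x)$. Then
$$\Phi(q)-u_a(q)\le\alpha/2+\lambda(x)|q-\bar p|^2.$$

Its proof uses part (a) of the next lemma.

**Lemma 7.3.** Let $x,x'\in\mathbb R^d$, $\beta>0$ and $\theta\ge1$.

(a) $G_\beta(x)\subseteq G_{\theta\beta}(x)\subseteq\gamma_x+\theta(G_\beta(x)-\gamma_x)$. Hence $B_\beta(x)\subseteq B_{\theta\beta}(x)\subseteq\theta B_\beta(x)$ and $\omega_\beta(x)\le\omega_{\theta\beta}(x)\le\theta\omega_\beta(x)$.

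(b) If $x'\in x+\frac12B_\beta(x)$, then $\frac12B_\beta(x)\subseteq B_\beta(x')\subseteq2B_\beta(x)$ and $\frac12\omega_\beta(x)\le\omega_\beta(x')\le2\omega_\beta(x)$.

(c) $\operatorname{vol}B_\beta(x)\cdot\operatorname{vol}G_\beta(x)=\Theta(\beta^d)$.

*Proof.* Part (a) holds because $c_x$ is convex and vanishes at $\gamma_x$.

For (b), put $z=x'-x$. By (a), every $g$ satisfies $|\langle g-\gamma_x,z\rangle|\le\frac12\max\{\beta,c_x(g)\}$. By (2),
$$c_{x'}(g)=c_{x'}(\gamma_x)+c_x(g)-\langle g-\gamma_x,z\rangle.$$
Taking $g=\gamma_{x'}$ shows that $c_{x'}(\gamma_x)\le\beta/2$. So $c_x(g)\le\beta$ implies $c_{x'}(g)\le2\beta$, and $c_x(g)>2\beta$ implies $c_{x'}(g)>\beta$. That is, $G_\beta(x)\subseteq G_{2\beta}(x')$ and $G_\beta(x')\subseteq G_{2\beta}(x)$. Now apply (a).

For (c), let $E$ be the ellipsoid of Fact 2.2 for $G=G_\beta(x)$. Then $2E\subseteq G-G\subseteq2dE$, and $B_\beta(x)$ is $\beta$ times the polar of $G-G$. The product of the volumes of $E$ and its polar depends only on $d$. ∎

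*Proof of Lemma 7.2.* Let $a'$ be any action and put $c=\Phi(x)-u_{a'}(x)\in[0,1]$. Let $\beta$ be the smallest scale with $\beta\ge c$, so that $\beta\le\alpha+2c$. By (3), both $g_a+x$ and $g_{a'}+x$ lie in $G_\beta(x)$. Also $\bar p-x\in\frac14B_\beta(x)$ by Lemma 7.3(a). Therefore
$$
\begin{aligned}
u_{a'}(q)-u_a(q)&=-c+\langle g_{a'}-g_a,\bar p-x\rangle+\langle g_{a'}-g_a,q-\bar p\rangle\\
&\le-c+\beta/4+\sqrt{\lambda(x)\beta}\,|q-\bar p|\\
&\le-c+\beta/2+\lambda(x)|q-\bar p|^2 .
\end{aligned}
$$
Use $\beta/2-c\le\alpha/2$ and take the supremum over $a'$. ∎

We now choose the centers of the bins. Put $\kappa=1/(60d)$. For each scale $\beta$, let $X_\beta\subseteq\mathcal P$ be a maximal set such that the bodies $x+\kappa B_\beta(x)$, for $x\in X_\beta$, are pairwise disjoint. By (5), each body contains a ball of radius $\Omega(\beta)$ around its center, so $X_\beta$ is finite.

**Lemma 7.4.** Let $\beta$ be a scale.

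(a) The bodies $x+5\kappa B_\beta(x)$, for $x\in X_\beta$, cover $\mathcal P$.

(b) $\sum_{x\in X_\beta}\operatorname{vol}G_\beta(x)=O(1)$.

(c) For $\eta>0$, there are $O(\beta^{-(d-1)/2}/\eta)$ points $x\in X_\beta$ with $\omega_\beta(x)\ge\eta$. The volumes of their bodies $B_\beta(x)$ sum to $O(\beta/\eta^2)$.

*Proof.* (a) Let $p\in\mathcal P$. By maximality, $p+\kappa B_\beta(p)$ meets $x+\kappa B_\beta(x)$ for some $x\in X_\beta$. Applying Lemma 7.3(b) twice, through a common point, gives $B_\beta(p)\subseteq4B_\beta(x)$. So $p\in x+5\kappa B_\beta(x)$.

(b) For $G=G_\beta(x)$, take $g_0+E\subseteq G\subseteq g_0+dE$ from Fact 2.2, and call $g_0+E/2$ the *core* of $x$. The core has volume $\Omega(\operatorname{vol}G)$. Each of its points $g$ satisfies $g+\frac1{4d}(G-G)\subseteq G$. By (5), it suffices to show that every $g$ lies in $O(1)$ cores.

Suppose $g$ lies in the cores of $x,x'\in X_\beta$. By (2), every $g_1\in G_\beta(x)$ satisfies
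$$0\le c_{x'}(g_1)\le2\beta-\langle g_1-g,x'-x\rangle.$$
Letting $g_1$ range over $g+\frac1{4d}(G-G)$ shows that $x'-x\in8d\,B_\beta(x)$. Substituting this into the same display gives $G_\beta(x)\subseteq G_{L\beta}(x')$, where $L=8d+2$. By symmetry $G_\beta(x')\subseteq G_{L\beta}(x)$, so Lemma 7.3(a) gives $B_\beta(x')\supseteq B_\beta(x)/L$.

Now fix $x$, and let $x'$ range over the points whose cores contain $g$. The bodies $x'+(\kappa/L)B_\beta(x)$ are disjoint and lie in $x+LB_\beta(x)$. So there are at most $(L^2/\kappa)^d$ of them.

(c) If $\omega_\beta(x)\ge\eta$, then $G_\beta(x)$ contains the ball in (4) and a point at distance at least $\eta/2$ from its center. It therefore contains a cone of volume $\Omega(\eta\beta^{(d-1)/2})$. The count follows from (b). By Lemma 7.3(c), each such $x$ has $\operatorname{vol}B_\beta(x)=O(\beta^{(d+1)/2}/\eta)$, which gives the second claim. ∎

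For each $x\in X_\alpha$ and each scale $\beta$, choose $x_\beta\in X_\beta$ with $x\in x_\beta+5\kappa B_\beta(x_\beta)$, taking $x_\alpha=x$. We call the pairs $(x_\beta,\beta)$ *nodes*. They form the *chain* of $x$. For $t\ge1$, put
$$H_t:=\{x\in X_\alpha:\lambda(x)\ge1/(\alpha t)\},\qquad n:=\alpha^{-(d-1)/2}.$$
The next lemma says that there are few sensitive points and that their chains merge quickly.

**Lemma 7.5.** The chains of the points of $H_t$ contain $O(nt^{2/3})$ distinct nodes.

*Proof.* Each $x\in H_t$ has a scale $\beta$ with
$$\omega_\beta(x)^2\ge\beta/(\alpha t).\tag{6}$$
By (5), this forces $\beta=O(\alpha t)$, which leaves $O(\log2t)$ possible scales. Parts (a) and (b) of Lemma 7.3 give
$$\omega_\beta(x_\beta)\ge\tfrac12\sqrt{\beta/(\alpha t)},\qquad x+\kappa B_\alpha(x)\subseteq x_\beta+7\kappa B_\beta(x_\beta).$$
The bodies $x+\kappa B_\alpha(x)$ are disjoint. Applying Lemma 7.4(c) at each possible scale therefore gives $\sum_{x\in H_t}\operatorname{vol}B_\alpha(x)=O(\alpha t\log2t)$. By Lemma 7.3(c), Cauchy–Schwarz and Lemma 7.4(b),
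$$|H_t|=O\Big(\alpha^{-d/2}\sum_{x\in H_t}\sqrt{\operatorname{vol}B_\alpha(x)\operatorname{vol}G_\alpha(x)}\Big)=O\big(n\sqrt{t\log2t}\big).$$

Next, Lemma 7.3(a), (6) and (5) show that each $x\in H_t$ has
$$\omega_\alpha(x)\ge\frac\alpha\beta\,\omega_\beta(x)\ge\frac1{t\,\omega_\beta(x)}=\Omega(1/t).$$
By Lemma 7.3(a) and (b), it follows that $\omega_{\beta'}(x_{\beta'})=\Omega(1/t)$ at *every* scale $\beta'$. By Lemma 7.4(c) and $d\ge2$, the chains have $O(tn2^{-j/2})$ distinct nodes at scale $2^j\alpha$.

The scales with $j>2\log_2t$ thus contribute $O(n)$ nodes in total. Each of the other $O(\log2t)$ scales contributes at most $|H_t|$. The total is $O(n\sqrt t\log^{3/2}2t)=O(nt^{2/3})$. ∎

Say that a word $\mathbf w$ *fits* the node $(x,\beta)$ if
$$x+5\kappa B_\beta(x)\subseteq E_{\mathbf w}\subseteq x+\tfrac14B_\beta(x).$$
The last lemma shows that each step down a chain costs one letter.

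**Lemma 7.6.** If $M$ is large enough in terms of $d$, every chain has the following properties. Its node at scale $1$ is fitted by a one-letter word. If $\mathbf w$ fits its node at scale $2\beta$, then $\mathbf w\phi$ fits its node at scale $\beta$ for some $\phi\in\mathcal A$.

*Proof.* Consider the chain of $x$ and the node $(x_\beta,\beta)$ to be fitted. If $\beta=1$, let $\mathbf w$ be the empty word. Apply the inverse of the affine map of $\mathbf w$, which sends $E_{\mathbf w}$ to $\mathbb B$. Let $x'+B'$ be the image of $x_\beta+B_\beta(x_\beta)$, where $B'=-B'$. We claim that
$$|x'|\le L\quad\text{and}\quad\mathbb B/L\subseteq B'\subseteq L\mathbb B\qquad\text{for some }L=O(1).$$

For $\beta=1$, this follows from (4) and (5). Otherwise, Lemma 7.3 shows that each of the bodies
$$B_\beta(x_\beta),\quad B_\beta(x),\quad B_{2\beta}(x),\quad B_{2\beta}(x_{2\beta})$$
is within a factor $2$ of the next. Since $\mathbf w$ fits, the last one is within a constant factor of $E_{\mathbf w}-E_{\mathbf w}$. This proves the claim about $B'$. The claim about $x'$ follows from $x\in E_{\mathbf w}$ and $x-x_\beta\in5\kappa B_\beta(x_\beta)$.

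By Fact 2.2, there is a centered ellipsoid $F$ with $B'\subseteq F\subseteq dB'$. Let $\phi_0$ be an affine map with $\phi_0(\mathbb B)=x'+10\kappa F$. Its coefficients are $O(1)$. For large $M$, rounding them gives a map $\phi$ with coefficients in $\frac1M\mathbb Z\cap[-M,M]$ and $|\phi-\phi_0|\le5\kappa/L$ on $\mathbb B$.

The support functions of $\phi(\mathbb B)-x'$ and $10\kappa F$ then differ by at most the support function of $5\kappa B'$. Hence
$$5\kappa B'\subseteq\phi(\mathbb B)-x'\subseteq15d\kappa B'=\tfrac14B'.$$
In particular, $\phi$ is invertible. Applying the map of $\mathbf w$ finishes the proof. ∎

*Proof of Theorem 7.1.* We first assign a fitting word to every node. Process the points of $X_\alpha$ in order of nonincreasing sensitivity, and walk down each chain from scale $1$ to scale $\alpha$. When a node has no word yet, use Lemma 7.6 to extend the word of the preceding node by one letter. At scale $1$, extend the empty word. By *the word of $x\in X_\alpha$* we mean the word of the node $(x,\alpha)$.

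For $i\ge0$, define a scheme $\tau_i$ as follows, with the convention $H_{1/2}=\emptyset$.

- $W$ consists of the empty word and the words of all nodes in the chains of $H_{2^i}$.
- $W_0$ consists of the words of the points of $H_{2^{i-1}}$.
- $W_1$ consists of the words of the points of $H_{2^i}\setminus H_{2^{i-1}}$.

The set $W$ is prefix-closed, because the points of $H_{2^i}$ were processed before all the others. By Lemma 7.5, $|\tau_i|=O(n2^{2i/3})$.

The bins of all the schemes $\tau_i$ are pairwise disjoint, and by Lemma 7.4(a) they cover $\mathcal P$. Each bin $Q$ of $\tau_i$ lies in $x_Q+\frac14B_\alpha(x_Q)$ for some $x_Q\in H_{2^i}\setminus H_{2^{i-1}}$. This point has $\lambda(x_Q)=O(2^{-i}/\alpha)$. Define $r(p):=r_Z^*(x_Q)$ for $p\in Q$.

Let $\pi_Q$ be the mass of $Q$, and let $\bar p_Q$ and $q_Q$ be the conditional means of $p$ and $y$ on $Q$. By convexity, $\bar p_Q\in x_Q+\frac14B_\alpha(x_Q)$. Also $\pi_Q|q_Q-\bar p_Q|^2=|z_Q(\mathcal D)|^2$. By (1) and Lemma 7.2,
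$$
\mathsf{SR}_Z(r,\mathcal D)\le\frac\alpha2+\sum_{i\ge0}O\Big(\frac{2^{-i}}\alpha\Big)|\tau_i|\,\chi(\mathcal D)^2=\frac\alpha2+O\Big(\frac n\alpha\,\chi(\mathcal D)^2\Big).
$$
This is the claimed bound.

A calibrated distribution has $\chi=0$ by definition. Conversely, suppose $\chi(\mathcal D)=0$, and run the construction for any task. By (4), it partitions $\mathcal P$ into bins of diameter $O(\sqrt\alpha)$, and each bin has $\mathbb E[(y-p)\mathbb I[p\in Q]]=0$. Letting $\alpha\to0$ gives $\mathbb E[(y-p)f(p)]=0$ for every continuous $f$. So $\mathcal D$ is calibrated. ∎

### 7.3 Testability of ScanCE

**Theorem 7.7 (ScanCE is testable).** For every $\mathcal D$, with probability at least $1-\delta$,
$$|\chi(S)-\chi(\mathcal D)|=O\big(\sqrt{\log(2/\delta)/T}\big).$$

The exponent $\theta=4/(K+2)$ is at most $1$, so $|a^\theta-b^\theta|\le|a-b|^\theta$ for $a,b\ge0$. Theorems 7.1 and 7.7 therefore imply Theorem 1.2.

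*Proof.* For a scheme $\tau$, put $Y_\tau:=T\sum_Q|z_Q(S)-z_Q(\mathcal D)|^2$. By the triangle inequality,
$$T|\chi(S)-\chi(\mathcal D)|^2\le\sup_\tau Y_\tau/|\tau|.$$

Fix $\tau$. Bins of mass zero almost surely receive no samples, and we ignore them. Let $\pi_Q$ be the mass of $Q$ and $N_Q$ its number of samples. Let $b_Q=\mathbb E[y-p\mid p\in Q]$, and let $\hat b_Q$ be its empirical version, with $\hat b_Q=b_Q$ if $N_Q=0$. Since $z_Q=\sqrt{\pi_Q}\,b_Q$ and $|b_Q|^2\le2$, we have $Y_\tau\le4(\Sigma_0+\Sigma_++\Sigma_-)$, where
$$\Sigma_0=\sum_QN_Q|\hat b_Q-b_Q|^2,\qquad\Sigma_\pm=\sum_Q\Big(\pm\big(\sqrt{N_Q}-\sqrt{T\pi_Q}\big)\Big)_+^2 .$$

We claim that each of the three sums satisfies $\mathbb Ee^{c\Sigma}\le2^{|\tau|}$ for a constant $c>0$.

For $\Sigma_0$, condition on which bin each sample falls in. The summands are then independent. By Hoeffding's inequality in each coordinate, each summand exceeds $s$ with probability at most $2de^{-s/(2d)}$. So for small $c$, each has exponential moment at most $2$.

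For $\Sigma_\pm$, let $N$ be binomial with mean $m$. If $\sqrt N\ge\sqrt m+s$, then $N-m\ge2s\sqrt m+s^2$. If $\sqrt N\le\sqrt m-s$, then $s\le\sqrt m$ and $m-N\ge s\sqrt m$. By Bernstein's inequality, both events have probability $e^{-\Omega(s^2)}$. So again each summand has exponential moment at most $2$ for small $c$. The summands of $\Sigma_+$ are nondecreasing in the counts and those of $\Sigma_-$ are nonincreasing, so Fact 2.3 gives the claim.

Hölder's inequality now gives $\mathbb Ee^{cY_\tau/12}\le2^{|\tau|}$. By Markov's inequality and a union bound over schemes, for a large constant $C$ and all $s\ge0$,
$$\Pr\Big[\sup_\tau\frac{Y_\tau}{|\tau|}>C(1+s)\Big]\le\sum_{m\ge1}2^{(|\mathcal A|+3)m}e^{-cCm(1+s)/12}\le e^{-s}.$$
Take $s=\ln(1/\delta)$. ∎

## 8 Lower Bounds

We now prove Theorem 1.3. Fix an answer to Question 1, and write
$$r_Z:=r_{Z,2\varepsilon(T)},\qquad\eta:=2\varepsilon(T)+T^{-1/2}.$$
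The general bound for $K=2$ is [BHNU26, Theorem 8.1]. The other three bounds are asymptotically larger than $T^{-1/2}$, so it suffices to prove them for $\eta$. Let $\mathcal D_p$ be the calibrated distribution whose prediction is always $p$. We need two lemmas.

**Lemma 8.1.** For every task $Z$ and every calibrated $\mathcal D$,
$$\mathsf{SR}_Z(r_Z,\mathcal D)\le\mathbb E\,\mathsf{SR}_Z(r_Z,S)\le\eta.$$
If the answer is oblivious, then its rounding at level $2\varepsilon(T)$ satisfies $\Pr[\|\tilde p-p\|_\infty\le4d\eta]\ge1/2$ for every $p\in\mathcal P$.

*Proof.* Swap regret is a supremum of expectations of functions with values in $[-1,1]$. This gives the first inequality, and shows that Fact 2.1 applies. By Markov's inequality and actionability, $\mathsf{SR}_Z(r_Z,S)\le2\varepsilon(T)$ with probability at least $1/2$. The second inequality follows from Fact 2.1.

For the last claim, fix a coordinate $i$ and let $\mu=p_i+4d\eta$. If $\mu\le1$, consider the task with actions $s=\pm1$ and utility $(1+s(y_i-\mu))/2$. The best response is $+1$ whenever $\tilde p_i>\mu$. On $\mathcal D_p$, swapping $+1$ to $-1$ thus gains at least $4d\eta\Pr[\tilde p_i>\mu]$. So $\Pr[\tilde p_i>\mu]\le1/(4d)$, which is trivial if $\mu>1$. The lower tail is symmetric. Take a union bound over the $2d$ events. ∎

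**Lemma 8.2.** Let $\bar X$ be the average of $T$ i.i.d. mean-zero variables in $[-1,1]$ with variance $v\ge1/(22T)$. Then $\mathbb E|\bar X|=2\,\mathbb E\bar X_+\ge\frac15\sqrt{v/T}$.

*Proof.* The sum $W=T\bar X$ has $\mathbb EW^2=Tv$ and $\mathbb EW^4\le Tv+3(Tv)^2\le25(Tv)^2$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{Tv}/5$. ∎

*Proof of Theorem 1.3.* We use the task of Example 1. Let $\xi(e_d)=1$ and $\xi(0)=-1$, and let $\xi(y)=0$ for the other outcomes. The actions are the pairs $(s,a)\in\{\pm1\}\times\mathcal P$, and
$$U((s,a),y):=\frac{1+s\,\xi(y)}4+\frac{2-|a-y|^2}4\in[0,1].$$
A best response to $p$ has $a=p$, and $s$ is a sign of the mean of $\xi$ under $p$. Write $r=r_Z$.

**The case $K\ge3$.** On $\mathcal D_p$, the swap $(s,a)\mapsto(s,p)$ gains $\mathbb E|a-p|^2/4$. By Lemma 8.1 and Markov's inequality,
$$\Pr_{(s,a)\sim r(p)}[|a-p|\le\rho]\ge1/2\quad\text{for all }p\in\mathcal P\tag{7}$$
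holds with $\rho=\sqrt{8\eta}$. For an oblivious answer, Lemma 8.1 also gives (7) with $\rho=4d^{3/2}\eta$.

Consider the predictions with $p_1,\dots,p_{d-1}\in[0,1/(2d)]$ and $p_d=(1-\sum_{i<d}p_i)/2$. Under each of them, $\xi$ has mean $0$ and variance at least $1/2$. Choose $N$ such predictions $x^1,\dots,x^N$ at pairwise distances above $2\rho$, where
$$N\le T\qquad\text{and}\qquad N=\Omega\big(\min\{T,\rho^{-(d-1)}\}\big).$$
Let $\mathcal D$ be the calibrated distribution with $p$ uniform on these points. Let $B_j$ be the closed ball of radius $\rho$ around $x^j$. These balls are disjoint. Define
$$f_j(p):=\Pr_{r(p)}[a\in B_j],\qquad f(p):=\mathbb E_{r(p)}\big[s\,\mathbb I[a\in\textstyle\bigcup_jB_j]\big].$$

Consider the swap that keeps $a$ and, when $a\in B_j$, replaces $s$ by a sign of $\mathbb E_S[f_j(p)\xi(y)]$. It shows that
$$4\,\mathsf{SR}_Z(r,S)\ge\sum_j\big|\mathbb E_S[f_j(p)\xi(y)]\big|-\mathbb E_S[f(p)\xi(y)].$$
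The last term has mean zero. Each variable $f_j(p)\xi(y)$ has mean zero, and by (7) its variance is at least $1/(8N)$. Lemmas 8.1 and 8.2 give $\eta=\Omega(\sqrt{N/T})$, so
$$\eta^2=\Omega\big(\min\{1,\ \rho^{-(d-1)}/T\}\big).$$
With $\rho=\sqrt{8\eta}$ this gives $\eta=\Omega(T^{-2/(d+3)})$. With $\rho=4d^{3/2}\eta$ it gives $\eta=\Omega(T^{-1/(d+1)})$. These are the two claims for $K\ge3$.

**The oblivious case with $K=2$.** We may assume that $\eta\le T^{-1/4}$ and that $T$ is large. Let $\theta=10^{-3}$ and $N=\lfloor\theta/\eta\rfloor$. For $1\le k\le N$, put
$$x_k:=\frac12+9k\eta\le\frac34,\qquad\pi_k:=\frac{\theta^2}{Tk^2\eta^2}\ge\frac1T .$$
Since $\eta\ge T^{-1/2}$, we have $\sum_k\pi_k\le2\theta^2<1$. Let $\mathcal D$ be the calibrated distribution that predicts $x_k$ with probability $\pi_k$, and $1/2$ otherwise.

The intervals $B_k=[x_k-4\eta,x_k+4\eta]$ are disjoint and lie to the right of $1/2$. Let $f_k(p):=\Pr[\tilde p\in B_k\mid p]$. By Lemma 8.1, $f_k(x_k)\ge1/2$.

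When $\tilde p\in B_k$, the action is $(+1,\tilde p)$, and flipping its sign gains $1/2-y$. A swap can decide separately for each $k$ whether to flip. Since $\sum_kf_k\le1$ and $p\ge1/2$,
$$\mathsf{SR}_Z(r,S)\ge\sum_k\big(\mathbb E_S[f_k(p)(\tfrac12-y)]\big)_+\ge\sum_k\big(\mathbb E_S[f_k(p)(p-y)]\big)_+-\mathbb E_S[p-\tfrac12].$$
The variable $f_k(p)(p-y)$ has mean zero and variance at least $\pi_k\cdot\frac14\cdot\frac3{16}\ge\pi_k/22$. Take expectations and apply Lemmas 8.1 and 8.2:
$$\eta\ge\sum_{k=1}^N\Big(\frac1{10}\sqrt{\frac{\pi_k}{22T}}-9k\eta\pi_k\Big)\ge\Big(\frac\theta{47}-9\theta^2\Big)\frac1{T\eta}\sum_{k=1}^N\frac1k=\Omega\Big(\frac{\log T}{T\eta}\Big).$$
Hence $\eta=\Omega(\sqrt{\log T/T})$. ∎
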